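\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mech}{\texttt{Cite-Race}}
\newcommand{\twoprop}{\texttt{2-Prop}}
\newcommand{\mev}{\texttt{MEV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Let Attestors Race: Bounding Proposer Delay without Honest Attestors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block proposer earns more \mev\ by proposing late. Remedies for this \emph{timing game}, such as the two-proposer mechanism \twoprop, measure lateness through the reports of attestors. Their analyses either assume truthful reports or exhibit one equilibrium with truthful reports. We bound the delay in \emph{every} sequential equilibrium when all attestors are selfish. In our mechanism, \mech, attestors vote in layers, and each is paid when others in its layer cite its vote by hash. Nearby attestors then race one another, and their votes form a clock. The mechanism reads no timestamps.

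We study a single slot with no side contracts, a known bound on the growth of \mev, and a broadcast network whose latencies lie within known bounds and obey the triangle inequality. Suppose that a constant fraction of the attestors lie in groups of latency diameter $\eps$, each holding two attestors of every layer. For suitable payments, the expected delay in every sequential equilibrium is then at most $4\eps$, however fast the proposer and however large the network. This is optimal up to a constant factor among mechanisms in which messages are public, \mev\ is hidden, and proposers send only their blocks. With sealed citations, we obtain two extensions to Byzantine attestors. For commonly known latencies and larger groups, the bound degrades linearly in the number of faults. A variant tolerates $f$ faults in each layer of $n\ge 3f+2$ attestors and enforces a coarser deadline in expectation, with no bound on \mev.
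\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Timing Games in Leader-based Consensus.}
In each slot of a leader-based blockchain, a \emph{proposer} publishes a block and a committee of \emph{attestors} votes on it. A block built later contains more fees and more maximal extractable value (\mev). Proposers therefore wait as long as they safely can~\cite{timeismoney,oz}. This takes revenue from the next proposer and raises the risk of missed slots.

Rasheed, Desai and Gujar~\cite{source} answer the problem with competition. Their mechanism \twoprop\ selects two proposers and divides the reward according to which block each attestor saw first. They show that prompt proposal is a Nash equilibrium for identical proposers. Their computations show that a fast proposer still delays when its rival is very slow.

\textbf{Why Attestors Matter.}
The analysis of \twoprop\ assumes that attestors report the order of arrival truthfully. But attestors come from the same population as proposers, and their pay does not depend on this report. Once they are treated as players, \twoprop\ has an equilibrium in which both blocks come at the last moment (Section~\ref{ssec:timing}).

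The same difficulty appears elsewhere. Schwarz-Schilling et al.~\cite{timeismoney} show that rational attestors can sustain \emph{any} proposal time in the slot. Alpturer, Babel and Saraf~\cite{abs} obtain a prompt equilibrium from timeliness votes, but a voter in that equilibrium is indifferent about its own report. We ask whether a protocol can rule out the late equilibria when no attestor can be trusted.

\textbf{Challenges.}
The authors of~\cite{source} give two reasons for not relying on attestors to stop timing games. An attestor cannot tell a late block from a slow one, and it has no incentive to object to either. They also observe that a whole schedule can drift later with no visible change.

The underlying obstacle is that a report about time cannot be checked. A hash can be checked: a vote that contains the hash of a block was cast after the block was built. But this shows that the block was early only if the vote was early. A witness for the vote then needs a witness of its own, and the last witness has no reason to hurry.

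\textbf{Our Approach.}
We move the competition of \twoprop\ from the proposers to the attestors, and we let attestors witness \emph{each other}. An attestor earns a large amount for each peer that cites its vote and a small amount for each citation that it makes. The small payment makes any threat to withhold a citation incredible. Now suppose that two nearby attestors both wait. The later one could have voted at once and been cited by the other. So the last witness may indeed wait, but its neighbour will not.

We arrange the attestors in layers, and require each vote to cite a vote of the previous layer. In any tight group of attestors, the layers then fire in quick succession. Each short interval of delay makes the block miss another layer, and the proposer is fined for the votes that it misses. The protocol never has to decide whether a block was late or slow.

\textbf{Contributions.}
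All results concern the one-slot model of Section~\ref{sec:model}. It has discrete time, a broadcast network with bounded latencies that obey the triangle inequality, and no side contracts.
\begin{itemize}
\item[(i)] Assume a known linear bound on \mev\ growth, and that a fraction of the attestors lie in groups of diameter $\eps$ with two members in every layer. We give payments under which every sequential equilibrium of \mech\ has expected delay at most $4\eps$ (Theorem~\ref{thm:main}). No validator is honest, and the proposer may be anywhere in the network.
\item[(ii)] Consider any mechanism in which messages are public, \mev\ is hidden, and proposers send only their blocks. When latencies and cut-offs are aligned with a grid of step $\eps$ and are commonly known, it has a sequential equilibrium with delay at least $\eps-1$ (Theorem~\ref{thm:lower}). In this class, the best worst-case guarantee is therefore of the order of the latency between \emph{neighbouring} attestors.
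\item[(iii)] With sealed citations and commonly known latencies, an $O(\eps)$ bound survives $f$ Byzantine attestors per layer, up to an additive term linear in $f$. This needs groups with $20f+2$ members per layer (Theorem~\ref{thm:byz}).
\item[(iv)] With sealed citations and only $n\ge3f+2$ attestors per layer, a variant always accepts a prompt block and enforces a deadline in expectation. This deadline is proportional to the largest latency, with a factor that depends on the latency ratio and on $n/(n-3f-1)$. No bound on \mev\ is needed (Theorem~\ref{thm:third}).
\end{itemize}
To our knowledge, these are the first bounds on proposer delay that hold in all sequential equilibria of a game with strategic attestors.

\textbf{Organization of the paper.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:approach} the mechanism. Section~\ref{sec:analysis} contains the upper and lower bounds. Section~\ref{sec:discussion} treats Byzantine attestors and the limits of the results. Sections~\ref{sec:related} and~\ref{sec:conclusion} review earlier work and conclude. Appendix~\ref{app:proofs} contains the longer proofs.

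\section{The Model and Preliminaries}
\label{sec:model}

\subsection{Blockchain}

\paragraph{Slots and Messages.}
We consider one slot, with a proposer $P$ and a set of attestors. Time runs in ticks $0,1,2,\dots$. No valid message can be created before tick $0$; for example, messages may have to contain a seed revealed at that tick. At each tick, a validator first receives the messages that are due and then decides whether to send. A message can \emph{cite} another by including its hash, which is possible only after the other has been received.

Each validator has a cut-off tick for sending. The cut-offs keep the game finite and may be arbitrarily late. The underlying consensus protocol records all messages sent by their cut-offs. We call this set of messages the \emph{transcript}. A mechanism sees the transcript, but not when any message was sent or received.

\paragraph{Objectives of Validators.}
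The proposer sends its block at a tick $\delta\in\{0,\dots,\tau_1\}$, or not at all. As in~\cite{source}, the block is worth $\mathfrak U+v(\delta)$, where $\mathfrak U>0$, the function $v$ is non-decreasing, and
\begin{equation}
0\le v(\delta)\le\lambda\delta
\label{eq:value}
\end{equation}
for a known $\lambda>0$. This value goes to the proposer and is not visible in the transcript. Except in Theorem~\ref{thm:third}, a proposed block is always confirmed.

Attestors care only about the payments of the mechanism. Each rational validator holds one seat and maximizes its expected payoff. There are no side payments or side channels. Until Section~\ref{sec:discussion}, all validators are rational.

\subsection{Network Model}

Every message is broadcast. If $i$ sends at tick $t$, then $j$ receives at tick $t+D(i,j)$. The latencies are integers, $D(i,i)=0$, and
\[
1\le D(i,j)\le\Delta\quad(i\ne j),\qquad D(i,l)\le D(i,j)+D(j,l).
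\]
The triangle inequality says that gossip finds the fastest route. We do not require symmetry. We write $\nu\ge1$ for a known lower bound on the latency between distinct rational attestors, and $d_j=D(P,j)$.

Before tick $0$, Nature draws $D$ and a private signal for each validator from an arbitrary finitely supported common prior. The mechanism does not know this prior. In~\cite{source}, latencies are instead independent draws from a unimodal density. Neither model contains the other.

\subsection{Game Theory}

\begin{definition}[Sequential Equilibrium~\cite{kw}]
A strategy profile and a system of beliefs form a \emph{sequential equilibrium} if (i) every strategy is optimal at every information set, given the beliefs, and (ii) the beliefs are the limit of the Bayesian beliefs along some sequence of completely mixed profiles that converges to the profile.
\end{definition}

We use two standard facts about finite games with perfect recall. A sequential equilibrium exists~\cite{kw}. For beliefs that satisfy (ii), condition (i) holds if no player gains by changing its action at a single information set~\cite{hjs}.

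\subsection{Timing Game with Rational Attestors}
\label{ssec:timing}

Consider \twoprop\ with an even number of attestors and all latencies equal to $\Delta<\tau_1$. Let each attestor wait until $\tau_1$ and attest to every block that it has received. If both blocks have arrived, a fixed half of the attestors name one as first, and the other half name the other. No attestor gains by deviating, because its reward does not depend on the order that it reports. When both blocks arrive, each proposer receives half the value of the confirmed block. So it is an equilibrium for both to propose at $\tau_1-\Delta$. Our goal is a mechanism with no such equilibrium.

\section{Our Approach}
\label{sec:approach}

\subsection{Proposed Solution \mech}

The attestors form $L$ disjoint \emph{layers} of $n$ members each, where
\begin{equation}
(L-1)\nu\ \ge\ \tau_1+\Delta .
\label{eq:layers}
\end{equation}
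The mechanism has payment rates $a,b,\phi>0$ and a fault parameter $f<n/2$. The main theorem uses $f=0$.

\textbf{Voting.}
Each attestor may send one vote. The cut-off for layer $m$ is $\tau_1+m\Delta$. A vote of layer $m\ge2$ must publicly cite $f+1$ votes of layer $m-1$. An attestor is \emph{released} at the first tick at which it can meet this requirement. Layer $1$ is released at tick $0$.

\textbf{Paid Citations.}
A vote may also cite the block and any votes of its own layer. We call these its \emph{paid citations}. In the basic mechanism, $f=0$ and these citations are public. In the \emph{sealed} mechanism of Section~\ref{sec:discussion}, they are placed in a commitment that is opened after the last cut-off, so nobody else sees them during the game.

\textbf{Attestor Rewards.}
An attestor $i$ that does not vote receives nothing. If it votes, it receives
\begin{equation}
a\cdot\#\{\text{votes of $i$'s layer that cite $i$}\}\;+\;b\cdot\bigl(1+\#\{\text{paid citations made by $i$}\}\bigr).
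\label{eq:pay}
\end{equation}
Only the ratio $b/a$ matters in our analysis, so the total paid to attestors can be arbitrarily small.

\textbf{Proposer Rewards.}
Let $M_m$ be the number of attestors in layer $m$ that do not cite the block. The proposer keeps the value of its block and pays the fine
\begin{equation}
\phi\sum_{m=1}^{L}(M_m-f)_+ ,
\label{eq:fine}
\end{equation}
where $x_+=\max(x,0)$.

\subsection{Citation Game in \mech}

We call the induced finite game the \emph{Citation Game}. Strategies may be random and may depend on everything that a validator has observed. We write $r_i$ and $t_i$ for the ticks at which attestor $i$ is released and votes, and we set $t_P=\delta$.

Every vote of layer $m\ge2$ cites a rational attestor of layer $m-1$. By induction,
\begin{equation}
t_i\ge(m-1)\nu\qquad\text{for every rational attestor $i$ of layer $m$.}
\label{eq:slow}
\end{equation}
Thus the clock cannot run too fast. We must show that selfish attestors do not let it run too slowly. This depends on how close they are to one another.

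\begin{definition}[Dense Network]
Let $\eps\ge1$ be an integer and $\gamma>0$. A \emph{cell} of size $k$ is a set of attestors with exactly $k$ members in every layer and all pairwise latencies at most $\eps$. The network is \emph{$(\eps,\gamma,k)$-dense} if it contains at least $\gamma n/k$ disjoint cells of size $k$.
\end{definition}

The mechanism does not need to know the cells. For even $n$, every network is $(\Delta,1,2)$-dense. Suppose instead that the stake lies in finitely many regions of diameter $\eps$, and that attestors are sampled independently by stake. By the law of large numbers, the network is then $(\eps,\frac12,2)$-dense with probability tending to one as $n$ grows, however far apart the regions are.

\section{Analysis of the Citation Game}
\label{sec:analysis}

\subsection{Basic Results}

We compare a run of an equilibrium with a run in which one validator deviates. We always couple the two by fixing Nature's draw and the random choices of all validators. The others may react to the deviation, but only after news of it can reach them.

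\begin{lemma}[Causality]
\label{lem:cone}
Suppose that only $i$ changes its strategy, and that it acts identically in both runs before tick $s$. Then every $j\ne i$ has the same observations and actions in both runs before tick $s+D(i,j)$.
\end{lemma}
\begin{proof}
Use induction on the tick $t<s+D(i,j)$. What $j$ receives from $l\neq j$ at tick $t$ is determined by the action of $l$ at the earlier tick
\[
t-D(l,j)<s+D(i,j)-D(l,j)\le s+D(i,l).
\]
This action is the same in both runs, by assumption if $l=i$ and by induction otherwise. Hence $j$ has the same observations through tick $t$ and takes the same action.
\end{proof}

The next two lemmas hold for the basic mechanism. They also hold for the sealed mechanism when up to $f$ attestors per layer follow arbitrary fixed strategies.

\begin{lemma}[Full Citation]
\label{lem:cite}
In every sequential equilibrium, a rational attestor that votes makes every paid citation available to it, both on and off the equilibrium path. All rational attestors vote, both in equilibrium and when one validator deviates by sending earlier.
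\end{lemma}
\begin{proof}
A released attestor that has not voted by its cut-off votes then, since it earns at least $b$ instead of $0$. Every vote of layer $m$ arrives by the cut-off of layer $m+1$, and each layer has at least $f+1$ rational members. Induction on $m$ gives the second claim.

For the first claim, suppose that paid citations are sealed. They affect nobody else's behaviour, and each earns $b$, so all are made.

Now consider the basic mechanism. We use backward induction on the tick. Assume the claim for all ticks after $t$, and let $i$ vote at tick $t$. Fix any history and the other actions at tick $t$. By the induction hypothesis, an attestor $j\neq i$ of the same layer cites $i$ exactly when (a) $j$ votes at some tick and (b) $j$ does not vote before $t+D(i,j)$.

By Lemma~\ref{lem:cone}, event (b) does not depend on what $i$ cites. Neither does event (a). Indeed, an attestor that has not voted by tick $t$ votes later exactly when its cut-off exceeds $t$ and it is either in layer $1$ or some member of the previous layer votes. By induction on the layer, the set of voters is determined by who has voted by tick $t$.

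So the first term of~\eqref{eq:pay} does not depend on what $i$ cites, while each paid citation adds $b$. Omitting one is strictly worse under every belief.
\end{proof}

\begin{lemma}[Sending Earlier]
\label{lem:early}
Fix a sequential equilibrium, and let the ticks $t_j$ refer to its run. Let $i$ be the proposer or a rational attestor. Suppose that $i$ deviates by sending at a tick $s\le t_i$, which may depend on its observations. Let $j\ne i$ be a rational attestor, in the layer of $i$ if $i$ is an attestor. Then $j$ cites $i$
\begin{itemize}
\item[i.] in the equilibrium run if and only if $t_j\ge t_i+D(i,j)$;
\item[ii.] in the deviating run if and only if $t_j\ge s+D(i,j)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part i is Lemma~\ref{lem:cite}. For part ii, Lemma~\ref{lem:cone} shows that $j$ votes before $s+D(i,j)$ in one run exactly when it does so in the other. In that case it cannot cite $i$. Otherwise, in the deviating run, $j$ votes after receiving the message of $i$ and cites it, by Lemma~\ref{lem:cite}.
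\end{proof}

Lemma~\ref{lem:early} expresses the gain from sending earlier in terms of the equilibrium run alone. This is why we can treat all equilibria together, whatever the attestors would do with their timing after a deviation.

Call an ordered pair $(i,j)$ of distinct attestors in one layer a \emph{missed citation} if
\[
r_i+D(i,j)\le t_j<t_i+D(i,j).
\]

\begin{lemma}[Race]
\label{lem:race}
In every sequential equilibrium of the basic mechanism, the expected number of missed citations is at most $Ln^2b/a$.
\end{lemma}
\begin{proof}
Let $i$ deviate by voting as soon as it is released. By Lemma~\ref{lem:early}, it keeps every citation of its vote and gains one for each missed citation $(i,j)$. It gives up at most $n$ paid citations of its own. The deviation is not profitable, so
\[
a\cdot\E\,\#\{j:(i,j)\text{ is a missed citation}\}\le bn .
\]
Sum over the $Ln$ attestors.
\end{proof}

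\subsection{Equilibrium Analysis}

\subsubsection{Upper Bound}

\begin{theorem}
\label{thm:main}
Consider the basic mechanism with all validators rational. Suppose that the network is $(\eps,\gamma,2)$-dense with probability at least $1-1/\tau_1$, and that
\[
\phi\ge\frac{24\lambda\eps}{\gamma n},\qquad b\le\frac{a}{\tau_1Ln^2}.
\]
Then in every sequential equilibrium, the block is proposed with probability one and
\[
\E[\delta]\le4\eps .
\]
In particular, the expected \mev\ gained by delay is at most $4\lambda\eps$.
\end{theorem}

\begin{proof}
A proposer that sends no block earns nothing and pays the largest possible fine. So it proposes by tick $\tau_1$.

\emph{Step 1: the proposer's constraint.}
Let
\[
H=\#\{\text{attestors }j:\ d_j\le t_j<\delta+d_j\}.
\]
By Lemma~\ref{lem:early}, proposing at tick $0$ lowers the fine by exactly $\phi H$. By~\eqref{eq:value}, it costs at most $\lambda\delta$. Therefore
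\begin{equation}
\phi\,\E[H]\le\lambda\,\E[\delta].
\label{eq:ic}
\end{equation}

\emph{Step 2: every cell keeps time.}
Let $\mathcal G$ be the event that the network is dense and that there is no missed citation. Lemma~\ref{lem:race} and Markov's inequality give $\Pr(\mathcal G)\ge1-2/\tau_1$.

Assume $\mathcal G$ and fix a cell. Name its two members in layer $m$ as $j_m$ and $i_m$, with $t_{j_m}\le t_{i_m}$. The pair $(i_m,j_m)$ is not a missed citation, and $t_{j_m}<t_{i_m}+D(i_m,j_m)$. Hence
\[
t_{j_m}<r_{i_m}+D(i_m,j_m)\le r_{i_m}+\eps .
\]
We have $r_{i_1}=0$. For $m\ge2$, the vote of $j_{m-1}$ releases $i_m$ by tick $t_{j_{m-1}}+\eps$. Thus
\[
t_{j_1}\le\eps-1,\qquad t_{j_m}\le t_{j_{m-1}}+2\eps-1 .
\]

\emph{Step 3: delay loses votes in every cell.}
Put $z_0=-1$ and $z_m=t_{j_m}-d_{j_m}$. The triangle inequality gives $d_{j_{m-1}}\le d_{j_m}+\eps$, so
\[
z_m\le z_{m-1}+3\eps-1\qquad(1\le m\le L).
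\]
By~\eqref{eq:layers} and~\eqref{eq:slow}, we also have $z_L\ge\tau_1\ge\delta$. The sequence therefore visits every block of $3\eps-1$ consecutive integers in $[0,\delta)$. Each $j_m$ with $z_m\in[0,\delta)$ is counted by $H$. There are at least $\gamma n/2$ disjoint cells, so on $\mathcal G$,
\[
H\ge\frac{\gamma n}{2}\left\lfloor\frac{\delta}{3\eps-1}\right\rfloor\ge\frac{\gamma n}{6\eps}\,(\delta-3\eps+2)_+ .
\]

\emph{Step 4: conclusion.}
Since $(\delta-3\eps+2)_+\le\tau_1$ and $\mathcal G$ fails with probability at most $2/\tau_1$,
\[
\phi\,\E[H]\ge4\lambda\bigl(\E[\delta-3\eps+2]-2\bigr)=4\lambda\bigl(\E[\delta]-3\eps\bigr).
\]
Together with~\eqref{eq:ic}, this gives $\E[\delta]\le4\eps$.
\end{proof}

\begin{remark}
\label{rem:fine}
The proposer need not be near any cell, so the theorem covers the very fast proposers that \twoprop\ fails to restrain. A prompt proposer whose latencies are at most $d$ misses votes in at most $\lceil d/\nu\rceil$ layers, by~\eqref{eq:slow}. With the smallest admissible $\phi$, its fine is at most $24(\lambda\eps/\gamma)\lceil d/\nu\rceil$. When $\gamma$ and $\eps/\nu$ are constants, this is $O(\lambda(d+\eps))$.
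\end{remark}

\subsubsection{Lower Bound}

If latencies are known, honest attestors with clocks can detect a delay of a single tick. We show that a broad class of mechanisms cannot obtain this precision from rational attestors.

\begin{definition}[Public Mechanism]
A \emph{public mechanism} has finitely many validators, each with a cut-off and a finite set of possible messages. It may restrict which combinations of messages a validator sends, and may require that certain messages of others be received before a given message is sent. All messages are broadcast and readable by everyone. There may be several proposers, and each sends only its block. Attestors may send many messages, at one tick or at several.

Each payoff is an arbitrary function of the transcript, except that a proposer that sends at tick $\delta$ also receives $q\cdot v(\delta)$, where $q\ge0$ is a function of the transcript.
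\end{definition}

This class allows timestamps, order votes, challenges, lotteries after the slot, rejection of blocks, and fines of any size. It contains the basic version of \mech.

\begin{theorem}
\label{thm:lower}
Suppose that the latencies are commonly known multiples of $\eps$, that there are no private signals, and that every cut-off is one less than a multiple of $\eps$. Then every public mechanism, even one designed for this network and this $v$, has a sequential equilibrium in which no block is proposed before tick $\eps-1$.
\end{theorem}
\begin{proof}[Proof Intuition]
Divide time into rounds of $\eps$ ticks, and let everyone act only at the last tick of a round. A message sent earlier in the round still arrives in the same round as before. Sending early thus gives up information and \mev, and gains nothing.
\end{proof}

The full proof is in Appendix~\ref{app:lower}. The network with all latencies equal to $\eps$ is $(\eps,1,2)$-dense for even $n$. Hence no public mechanism can replace $4\eps$ in Theorem~\ref{thm:main} by anything below $\eps-1$.

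\section{Further Discussion}
\label{sec:discussion}

An operator with many seats could run through the layers by itself. It could also reward waiting, by citing only late votes. To cover such behaviour, let Nature mark up to $f$ attestors in each layer as \emph{faulty}. They follow arbitrary fixed strategies, which may be correlated through their signals and which the rational validators know. They use the same network as everyone else, but the lower bound $\nu$ does not apply to their latencies. We use the sealed mechanism and consider sequential equilibria among the rational validators.

\begin{theorem}[Faulty Attestors]
\label{thm:byz}
Consider the sealed mechanism with a rational proposer and at most $f$ faulty attestors per layer. Suppose that $D$ is commonly known and $(\eps,\gamma,20f+2)$-dense, that $\phi\ge40\lambda\eps/(\gamma n)$, and that $b\le a/(4n)$. Then for all strategies of the faulty attestors and in every sequential equilibrium, the block is proposed with probability one and
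\[
\E[\delta]\le32\eps+40\eps\left\lceil\frac{\Delta}{\nu}\right\rceil\frac{f}{\gamma n}.
\]
\end{theorem}
\begin{proof}[Proof Intuition]
The faulty attestors can offer a waiting attestor at most $f$ citations. When half of a cell waits, voting early gains several times as many on average. So a cell advances by one layer every $2\eps$ ticks with conditional probability at least $1/2$.
\end{proof}

If a coarser deadline suffices, we can tolerate almost a third of faulty attestors and drop~\eqref{eq:value}. The \emph{deadline variant} is the sealed mechanism with three changes.
\begin{itemize}
\item[i.] There are $L=\lceil\Delta/\nu\rceil+1$ layers, in place of~\eqref{eq:layers}.
\item[ii.] The first term of~\eqref{eq:pay} becomes a single prize $a$, paid to each attestor that is cited by at least $n-2f-1$ votes of its layer.
\item[iii.] There is no fine. The block is \emph{accepted} if $M_L\le f$, and rejected otherwise.
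\end{itemize}

\begin{theorem}[Self-enforcing Deadline]
\label{thm:third}
Consider the deadline variant with at most $f$ faulty attestors per layer. Suppose that $g=n-3f-1\ge1$ and $b\le ag/(2n^2)$. Fix any strategies of the proposer and the faulty attestors. In every sequential equilibrium among the rational attestors, a block proposed at tick $0$ is accepted, and
\[
\E\bigl[\delta\cdot\mathbf 1\{\text{the block is accepted}\}\bigr]\le\frac{11n}{g}\,L\Delta .
\]
\end{theorem}

This bound needs no density assumption and does not depend on $\tau_1$ or $v$. It is $O(\Delta)$ when $\Delta/\nu$ is bounded and $f/n$ is bounded away from $1/3$. The two theorems are proved in Appendices~\ref{app:byz} and~\ref{app:third}.

\textbf{Limitations.}
\mech\ uses $Ln$ votes per slot, and we have not optimized its constants. Slow proposers pay larger fines than fast ones (Remark~\ref{rem:fine}). We rely on the underlying protocol to record the transcript. We do not cover repeated play, or bribes and side channels among rational validators. Theorem~\ref{thm:lower} does not apply to mechanisms with sealed messages.

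\section{Related Work}
\label{sec:related}

\textbf{Timing Games with Rational Attestors.}
Schwarz-Schilling et al.~\cite[Proposition~1]{timeismoney} show that every proposal time is supported by a Nash equilibrium when attestors are paid for agreeing with the outcome. Alpturer et al.~\cite[Theorem~4.1]{abs} show that prompt proposals and truthful timeliness votes form an equilibrium in responsive protocols, and they study its stability against coalitions. Both prove that a prompt equilibrium exists. We bound the delay in all sequential equilibria of our mechanism, although for one slot rather than a repeated game.

\textbf{Competing Proposers and Timeliness Rewards.}
We take from \twoprop~\cite{source} the idea of paying for relative order of arrival. Abraham et al.~\cite{beyond} also study a timing game among several leaders, with a given voting deadline. Tying the proposer's reward to the votes of its own slot was suggested in~\cite{untimely}, and our fine is a rule of this kind. What we add is a reason for those votes to be cast on time.

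\textbf{Rewards for Being Cited.}
The closest reward rule is the DAG votes mechanism of Sarenche et al.~\cite{dagvotes}. It pays an attestor whose vote is signed by enough attestors of the \emph{next} slot. Its purpose is to prevent reorganizations, and it is shown to have a secure subgame perfect equilibrium in a lock-step model. Our citations run \emph{within} a layer, so that either of two attestors can preempt the other. Proof-of-work Ethereum paid a large reward to a cited uncle block and a small one to the citing block~\cite{wood}. The race itself is a preemption game in the sense of Fudenberg and Tirole~\cite{ft}.

\textbf{Clocks from Causality.}
Ordering events by messages is due to Lamport~\cite{lamport}, and timestamping by linked hashes to Haber and Stornetta~\cite{hs}. Our layers form a threshold logical clock in the sense of Ford~\cite{ford}. Tzinas et al.~\cite{tsz} prove that blockchain timestamps are accurate under an honest majority. These works do not ask how fast selfish participants will advance such a clock.

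\textbf{Implementation Theory.}
Requiring a good outcome in every equilibrium is the goal of full implementation, where hard evidence is known to help~\cite{kt}. A citation is evidence whose availability depends on when the players act. Our mixture of rational and faulty validators follows the BAR model~\cite{bar}, with no altruistic validators.

\section{Conclusion}
\label{sec:conclusion}

In our model, a protocol needs neither trusted timestamps nor honest attestors to restrain a late proposer. Paying attestors for being cited by their peers limits the expected delay, in every sequential equilibrium, to a few times the latency between neighbouring attestors. Public mechanisms cannot improve this guarantee by more than a constant factor. Two questions remain open: whether sealed messages can beat that limit, and whether the guarantee can survive repeated play.

\appendix

\section{Main Proofs}
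\label{app:proofs}

\subsection{Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: beliefs.}
Call a pair (validator, tick) a \emph{node}. At tick $t$, validator $i$ has observed exactly the actions, including silence, at the nodes
\[
K=\{(j,u):j\ne i,\ u\le t-D(j,i)\}\ \cup\ \{(i,u):u<t\}.
\]
By the triangle inequality, every node observed at a node of $K$ also lies in $K$. Under a completely mixed profile, the probability of a history is a product with one factor per node. The factors for nodes in $K$ are therefore constant on the information set of $i$, and they cancel in Bayes' rule.

Passing to the limit, every profile has unique consistent beliefs: the actions in $K$ are as observed, and all other nodes follow the profile. We use these beliefs throughout.

\emph{Step 2: strategies.}
A \emph{round} consists of the ticks $m\eps,\dots,(m+1)\eps-1$ for some $m\geq0$, and its last tick is its \emph{closing tick}. Every cut-off is a closing tick. Let $\bar\Gamma$ be the game in which validators may send only at closing ticks. It is finite, so it has a sequential equilibrium $\bar\sigma$. Step 1 applies to $\bar\Gamma$ as well.

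To \emph{round} a history, move every message to the closing tick of its round. The result is a legal history of $\bar\Gamma$: as latencies are multiples of $\eps$, a message received in time for another to be sent is still received in time. At a closing tick, $i$ has observed only whole rounds of each other validator. Rounding these observations and its own earlier rounds gives an information set $I$ of $\bar\Gamma$.

Define a profile $\sigma$ of the original game as follows.
\begin{itemize}
\item[i.] At a tick that is not closing, send nothing.
\item[ii.] At a closing tick, having sent nothing in this round, play $\bar\sigma(I)$.
\item[iii.] At a closing tick, having already sent a set $A\ne\emptyset$ in this round, extend $A$ to the action of $\bar\Gamma$ that is best at $I$, against $\bar\sigma$, among those that contain $A$. Break ties by a fixed rule that depends only on $(I,A)$.
\end{itemize}
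Under $\sigma$, nothing is sent before tick $\eps-1$. It remains to rule out profitable one-shot deviations.

\emph{Step 3: closing ticks.}
A proposer that has sent its block has no further decision, so let $i$ be any other validator. Each round of every $j\neq i$ lies entirely inside or entirely outside $K$. By Step 1, the rounds outside $K$ are played by rules i and ii, as are the later rounds of $i$. Hence, if the total that $i$ sends in this round is $A'$, the rounded continuation has the same law as the continuation of $\bar\sigma$ after action $A'$ at $I$.

The payoff of $i$ depends only on the transcript and on the tick of its own block, if any, which is a closing tick. So it equals the payoff of $A'$ at $I$ in $\bar\Gamma$. Rule ii is then optimal because $\bar\sigma$ is a sequential equilibrium, and rule iii is optimal by definition.

\emph{Step 4: other ticks.}
Suppose that $i$ sends some messages at a tick that is not closing, and then follows $\sigma$. Compare this with the plan of staying silent until the closing tick and then sending whatever gives the same total for the round. No latency is below $\eps$, so $i$ has the same observations through the closing tick in both cases, and the plan is feasible.

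Under $\sigma$, all later decisions depend on this round of $i$ only through its total. The transcript is thus the same in both cases. Since $v$ is non-decreasing and $q\ge0$, the plan is at least as good as the deviation. By Step 3, $\sigma$ is at least as good as the plan.
\end{proof}

\subsection{Faulty Attestors}
\label{app:byz}

\begin{proof}[Proof of Theorem~\ref{thm:byz}]
The block is proposed, for the same reason as in Theorem~\ref{thm:main}. Put $k=20f+2$ and $h=10f+1$. Fix a cell $C$ of size $k$; it may contain faulty attestors. Let $d=\min_{j\in C}d_j$, so that $d\le d_j\le d+\eps$ for all $j\in C$.

\emph{Step 1: windows.}
Let $u_s=d+\eps+2\eps s$. Window $s\geq1$ consists of the ticks in $[u_{s-1},u_s)$. We consider only windows with $u_s\le d+\tau_1$. Let $\mathcal F_s$ record which members of $C$ voted before $u_s$, and at which ticks.

Let $m_0$ be the highest layer in which a member of $C$ voted before $u_0$, or $1$ if there is none. Window $s+1$ \emph{succeeds} if at least $h$ members of $C$ in layer $m_s$ vote before $u_{s+1}$. Set $m_{s+1}=m_s+1$ if it succeeds, and $m_{s+1}=m_s$ otherwise. Then $m_s$ is determined by $\mathcal F_s$. A success in layer $L$ would need a rational vote of that layer before tick $\Delta+\tau_1$, contrary to~\eqref{eq:layers} and~\eqref{eq:slow}. So $m_s\le L$.

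Every member of $C$ in layer $m_s$ is released by tick $u_s+\eps$. For $s=0$ this is clear if $m_0=1$. If $m_0>1$, some member of $C$ in that layer had received $f+1$ votes of the previous layer before $u_0$, and these votes reach the other members within $\eps$ more ticks. The claim persists after a failure. It holds after a success because $h\ge f+1$.

\emph{Step 2: each window succeeds with conditional probability at least $1/2$.}
Fix an outcome $A$ of $\mathcal F_s$ with positive probability, and put $u=u_s+\eps$. Since $D$ is known, every member of $C$ knows by tick $u$ whether $A$ occurred. For each member $i$ of $C$ in layer $m_s$, consider this deviation: if $i$ is rational, $A$ occurred, and $i$ has not voted before $u$, then it votes at $u$. It is released by Step 1, and its cut-off has not passed.

By Lemma~\ref{lem:early}, $i$ loses no citation from a rational attestor. It loses at most $f$ citations from faulty attestors and at most $n$ paid citations of its own. These losses total at most $a(f+\frac14)$, and they occur only on $A$.

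If window $s+1$ fails in the equilibrium run, at least $k-(h-1)-f=9f+2$ rational members of $C$ in layer $m_s$ vote at tick $u+\eps$ or later. Take any two of them, $i$ and $j$, with $t_j\le t_i$. By Lemma~\ref{lem:early}, $j$ does not cite $i$ in equilibrium but does so when $i$ deviates. None of the $k$ deviations is profitable, so their sum gives
\[
\binom{9f+2}{2}\Pr(\text{window $s+1$ fails}\mid A)\le(20f+2)\left(f+\tfrac14\right).
\]
The claim follows, because
\[
\binom{9f+2}{2}-2(20f+2)\left(f+\tfrac14\right)=\frac{f(f-1)}{2}\ge0 .
\]

\emph{Step 3: successes during the delay.}
Let $Z_s$ be the number of successes in the first $s$ windows. By Step 2 and the inequality $\frac12(e^{1/2}+e^{-3/2})<1$, the process $\exp\bigl(2(s/4-Z_s)\bigr)$ is a supermartingale that starts at $1$. The maximal inequality for nonnegative supermartingales gives
\[
\Pr\Bigl(\max_s\,(s/4-Z_s)\ge x\Bigr)\le e^{-2x},\qquad\text{and hence}\qquad\E\max_s\,(s/4-Z_s)\le\tfrac12 .
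\]
Let $J$ be the number of windows with $u_s\le d+\delta$. Then $J\ge\delta/(2\eps)-3/2$. However $J$ depends on the run,
\begin{equation}
\E\,(Z_J-1)_+\ \ge\ \frac{\E[J]}{4}-\frac32\ \ge\ \frac{\E[\delta]}{8\eps}-2 .
\label{eq:succ}
\end{equation}
Consider the successes among the first $J$ windows, except the first one. They belong to distinct layers above $m_0$, in which no member of $C$ voted before $u_0$. Each therefore supplies at least $h-f$ rational attestors $j\in C$ of its layer with $d_j\le t_j<\delta+d_j$.

\emph{Step 4: the proposer's constraint.}
Among the rational attestors of layer $m$, let $p_m$ count those with $t_j<d_j$, and let $H_m$ count those with $d_j\le t_j<\delta+d_j$. By Lemma~\ref{lem:early} and~\eqref{eq:fine}, the fine for this layer is at least $\phi(p_m+H_m-f)_+$ in equilibrium. It is at most $\phi p_m$ if the block is proposed at tick $0$. The saving is therefore at least
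\[
\phi\bigl[(H_m-f)_+-f\cdot\mathbf 1\{p_m>0\}\bigr].
\]
By~\eqref{eq:slow}, $p_m>0$ in at most $\lceil\Delta/\nu\rceil$ layers. If $c$ disjoint cells each supply $h-f$ attestors to $H_m$, then $(H_m-f)_+\ge c(h-2f)\ge2ck/5$.

There are at least $\gamma n/k$ disjoint cells. The expected saving is at most $\lambda\E[\delta]$, so~\eqref{eq:succ} gives
\[
\frac{2\gamma n}{5}\left(\frac{\E[\delta]}{8\eps}-2\right)-f\left\lceil\frac{\Delta}{\nu}\right\rceil\ \le\ \frac{\lambda}{\phi}\,\E[\delta]\ \le\ \frac{\gamma n}{40\eps}\,\E[\delta].
\]
Rearranging proves the theorem.
\end{proof}

\subsection{Self-enforcing Deadline}
\label{app:third}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
The proofs of Lemmas~\ref{lem:cone}--\ref{lem:early} for sealed citations apply unchanged to the attestors of this variant. By~\eqref{eq:slow}, every rational attestor of layer $L$ votes at tick $\Delta$ or later. It therefore cites a block proposed at tick $0$, and such a block is accepted.

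Let $S_m$ be the tick of the $(f+1)$-th vote of layer $m$, and put $S_0=-\Delta$. If $\delta\ge S_L$, then $f+1$ votes of layer $L$ cannot cite the block, and it is rejected. So it suffices to prove that $\E[S_m-S_{m-1}]\le11n\Delta/g$ for every $m$.

Fix $m$ and a tick $u\ge0$. Let $I_u$ be the set of rational attestors of layer $m$ that are released by tick $u$, have not voted before $u$, and have received at most $f$ votes of their layer by tick $u$. Each attestor knows at tick $u$ whether it is in $I_u$. For each $i$ in the layer, consider the deviation of voting at $u$ whenever $i\in I_u$. Define the events
\[
F_u=\{S_{m-1}+\Delta\le u\le S_m-\Delta\},\qquad N_u=\{I_u\ne\emptyset\}\setminus F_u .
\]

On $F_u$, the whole layer is released by tick $u$, and at most $f$ of its votes are sent before $u+\Delta$. So at least $n-2f$ rational attestors vote at $u+\Delta$ or later, and all of them are in $I_u$. By Lemma~\ref{lem:early}, any member of $I_u$ that deviates is cited at least $n-2f-1$ times and wins the prize.

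Now take the last $g$ rational voters of the layer in the equilibrium run, breaking ties arbitrarily. Each is cited at most $(g-1)+f=n-2f-2$ times, so none of them wins. On $F_u$ they all lie in $I_u$, because $g\le n-2f$.

Summed over $i$, the deviations thus gain at least $ag$ in prizes on $F_u$. They lose at most $an$ in prizes on $N_u$. On either event they lose at most $bn^2\le ag/2$ in paid citations, and outside these events they change nothing. No deviation is profitable, so
\begin{equation}
\frac g2\,\Pr(F_u)\le\left(n+\frac g2\right)\Pr(N_u).
\label{eq:stall}
\end{equation}

If $I_u\ne\emptyset$, then $S_{m-1}<u<S_m+\Delta$. Hence $N_u$ requires $u\in(S_{m-1},S_{m-1}+\Delta)$ or $u\in(S_m-\Delta,S_m+\Delta)$. In any run, $N_u$ thus holds for at most $3\Delta$ ticks $u$, while $F_u$ holds for at least $S_m-S_{m-1}-2\Delta$ ticks. Summing~\eqref{eq:stall} over $u$ gives
\[
\E[S_m-S_{m-1}]\le2\Delta+3\Delta\left(\frac{2n}{g}+1\right)\le\frac{11n}{g}\,\Delta . \qedhere
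\]
\end{proof}

\end{document}
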